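# The minimal BIC penalty for varying coefficient quantile regression, without density assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variables in a varying coefficient quantile regression can be selected by integrating the log check loss over an interval of quantile levels and charging $a_n/n$ per variable. Existing consistency results require a smooth, positive conditional density and do not identify the smallest admissible $a_n$. We show that the threshold is $\kappa\log p$, where $\kappa$ measures heterogeneity. It equals 1 for i.i.d. errors, whatever their distribution, and for varying coefficient models with symmetrically distributed covariates. When the true model has $o(a_n)$ variables, the response need not have a density. Competing models may have any size $o(n/a_n)$, and the integrated effects may be of the optimal order $\sqrt{\log p/n}$. For fixed $p$, moment and nondegeneracy conditions alone give consistent model and tuning parameter selection.

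**Keywords:** Bayesian information criterion; Minimal penalty; Quantile regression; Regression rank scores; Varying covariate effects

## 1 Introduction

Linear quantile regression (Koenker and Bassett, 1978) lets the effect of a covariate change with the quantile level. A covariate may matter at some levels only, so selection has to examine a whole interval of levels. Peng et al. (2014) proposed an adaptive LASSO for this purpose, tuned by an integrated BIC that charges $a_n/n$ per variable.

Zheng and Peng (2017, Theorem 3) proved that this criterion, with $a_n=\log n$, identifies the true model when the dimension $p$ and the coefficients are fixed. Zheng et al. (2015) treated ultra-high dimension with $a_n/\log p\to\infty$. Jacobson et al. (2026) proved consistency of the criterion for tuning folded concave penalties. All three papers assume a bounded, smooth conditional density that is bounded away from zero at the quantiles of interest.

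For least squares, a known multiple of $\log p$ is the right penalty (Foster and George, 1994; Chen and Chen, 2008). At a single quantile level the required multiple depends on the error distribution. For this reason Lee et al. (2014) and Yang et al. (2026, Remark 3.4) use a diverging multiplier. This leaves two questions about the integrated criterion. Does it also need a diverging multiplier? Does it need a density?

We answer both in the negative. We give an explicit penalty threshold, show that it cannot be lowered, and obtain consistency above it at the optimal order of signal strength. To our knowledge, neither a sharp distribution-free constant nor consistency without a density was known for this criterion.

The proof builds on two classical ideas. The first is the dual of quantile regression (Gutenbrunner and Jurečková, 1992). We construct dual variables from the latent uniform ranks, whose pivotality was exploited by Belloni and Chernozhukov (2011). The second is a variance inequality of Chernoff type (Chernoff, 1981; Cacoullos and Papathanasiou, 1985). The logarithm in the criterion produces exactly the weight for which this inequality has constant 1. In the one-sample problem, it is well known that integration over levels can replace density assumptions (Bobkov and Ledoux, 2019).

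Section 2 gives the model and conditions, Section 3 the results, and Section 4 two examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The varying coefficient quantile model

Let $(Y_i,X_i)$, $i\le n$, be i.i.d. copies of $(Y,X)$, where $X\in\mathbb R^p$ and $X^{(1)}=1$. The distribution and $p$ may depend on $n$. Let $Q(\cdot|X)$ be the left-continuous conditional quantile function of $Y$. We assume that, almost surely,
$$Q(\tau|X)=X'\beta_0(\tau)\quad\text{for all }\tau\in\Delta=(\tau_L,\tau_U).\tag{1}$$
The true model is $S_T=\{j\ge2:\beta_0^{(j)}\not\equiv0\text{ on }\Delta\}$. Put $T=\{1\}\cup S_T$ and $s=|T|$. The candidates are all $S\subseteq\{2,\dots,p\}$ with $|S|\le K$, where $K=K_n\ge\max(1,|S_T|)$.

With $\rho_\tau(z)=z(\tau-1\{z<0\})$, write
$$\hat\sigma(\beta,\tau)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-X_i'\beta),\qquad \hat\sigma_0(\tau)=\hat\sigma(\beta_0(\tau),\tau).$$
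Signal and noise are measured by
$$\xi_n=\min_{j\in S_T}\int_\Delta|\beta_0^{(j)}(\tau)|\,d\tau,\qquad \hat m=\sup_{\tau\in\Delta}\hat\sigma_0(\tau),$$
with $\xi_n=\infty$ if $S_T$ is empty.

### 2.1 Technical conditions

Fix $M,\kappa\ge1$ and $I=[u_L,u_U]$ with $0<u_L<\tau_L<\tau_U<u_U<1$. For $u<v$ in $I$, define the quantile spacing $D_{uv}=Q(v|X)-Q(u|X)$. Call a vector *sparse* if it has at most $2K+1$ nonzero entries. Let $\|Z\|_{\psi_1}=\inf\{c>0:Ee^{|Z|/c}\le2\}$.

**C1.** For sparse $\gamma$, $E(X'\gamma)^2\ge\|\gamma\|^2/M$ and $\|X'\gamma\|_{\psi_1}\le M\|\gamma\|$.

**C2.** $R:=ED_{u_Lu_U}\in(0,\infty)$, and $\|D_{uv}\|_{\psi_1}\le M\,ED_{uv}$ for all $u<v$ in $I$.

**C3.** There is a set $T_0$ with $\{1\}\subseteq T_0\subseteq T$ such that
$$E[(X'\gamma)^2D_{uv}]\le\kappa\,E(X'\gamma)^2\,ED_{uv}$$
for all $u<v$ in $I$ and all sparse $\gamma$ with $E[X_{T_0}X'\gamma]=0$.

Conditions C1–C3 allow atoms, gaps and singular components in the law of $Y$. The next condition is used only for large true models.

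**C4.** $Y$ has a conditional density $f\le M$. For $\tau\in[\tau_L,\tau_U]$ and all $x,z$, we have $f(Q(\tau|x)|x)\ge1/M$ and $|f(Q(\tau|x)+z|x)-f(Q(\tau|x)|x)|\le M|z|$.

### 2.2 The heterogeneity constant

By Cauchy–Schwarz, C1 and C2 imply C3 for some $\kappa$. In many models its value is known in advance.

**Proposition 1.** *Assume C1 and $0<R<\infty$. Suppose (1) holds on $I$, with $\beta_0$ supported on $T$. Then C2 holds, after enlarging $M$, and C3 holds with:*

1. *$\kappa=1$ and $T_0=\{1\}$, if $Y=X'\beta+\varepsilon$ with $\varepsilon$ independent of $X$;*
2. *$\kappa=1$ and $T_0=\{1\}$, if all joint third central moments of $X$ vanish, as they do when $X$ is symmetric about its mean;*
3. *$\kappa=1$ and $T_0=T$, if $X_{T^c}$ is independent of $X_T$;*
4. *$\kappa=2$ and $T_0=\{1\}$, if the support of $X_T$ is symmetric about $EX_T$.*

## 3 The BIC-type selector

Let $\hat\sigma(S,\tau)$ be the minimum of $\hat\sigma(\beta,\tau)$ over $\beta$ supported on $\{1\}\cup S$. Define
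$$BIC_S=\int_\Delta\log\hat\sigma(S,\tau)\,d\tau+|S|\,a_n/n.\tag{2}$$
Let $d(S)$ be the number of variables in exactly one of $S$ and $S_T$.

**Theorem 1.** *Assume C1–C3, $|T_0|=o(a_n)$, $Ka_n=o(n)$ and*
$$\kappa\log p\le(1-\alpha)a_n$$
*for a fixed $\alpha\in(0,1)$. Assume also either*

*(a) $s=o(a_n)$; or*

*(b) C4, $\log n=O(a_n)$ and $s^3\log n=o(n)$.*

*There is a constant $C_0=C_0(M,\kappa,\alpha,\Delta,I)$ such that $\Pr(\xi_n\ge C_0\hat m\sqrt{a_n/n})\to1$ implies*
$$\Pr\Big\{BIC_S\ge BIC_{S_T}+\frac{\alpha\,d(S)\,a_n}{2n}\ \text{ for all }|S|\le K\Big\}\to1.$$

If $R$ is bounded and the residuals $Y-Q(\tau_L|X)$ are uniformly integrable, then $\hat m$ is below a constant with probability tending to one. For $a_n\asymp\log p$, the signal condition then reads $\xi_n\ge C\sqrt{\log p/n}$. Both this order and the constant $\kappa$ are optimal.

**Theorem 2.** *Let $p\to\infty$ and $\log p=o(n)$.*

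*(i) For every $\kappa\ge1$ and $c<1$, there are models satisfying C1–C3, with $s\le2$, bounded $Y$ and $\inf_n\xi_n>0$, in which $a_n\le c\kappa\log p$ implies*
$$\Pr\{BIC_{S_T\cup\{j\}}<BIC_{S_T}\text{ for some }j\}\to1.$$
*For $\kappa=1$ they have i.i.d. errors and satisfy C4.*

*(ii) Over models with standard normal errors, $|S_T|=1$ and $\xi_n=|\Delta|\sqrt{\log p/n}$, every selector has worst-case error probability at least $1/2-o(1)$.*

We turn to tuning parameters. For a family of estimators $\hat\beta_\lambda(\cdot)$ with selected models $S_\lambda$, let
$$BIC(\lambda)=\int_\Delta\log\hat\sigma(\hat\beta_\lambda(\tau),\tau)\,d\tau+|S_\lambda|\,a_n/n.$$
Since $BIC(\lambda)\ge BIC_{S_\lambda}$, Theorem 1 immediately gives the following.

**Corollary 1.** *Assume the conditions of Theorem 1, including the signal condition. Suppose that, with probability tending to one, some $\tilde\lambda$ has $S_{\tilde\lambda}=S_T$. Then minimizing $BIC_{S_\lambda}$ over $\{\lambda:|S_\lambda|\le K\}$ is selection consistent. So is minimizing $BIC(\lambda)$, provided $BIC(\tilde\lambda)=BIC_{S_T}+o_p(a_n/n)$.*

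For fixed $p$, none of C1–C4 is needed, and the existence of $\tilde\lambda$ can be proved. Let $\tilde\beta$ be the unpenalized estimator. Consider one of the adaptive LASSO estimators of Zheng and Peng (2017):
$$\hat\beta_\lambda(\tau)\in\arg\min_\beta\Big\{n\hat\sigma(\beta,\tau)+\lambda\sum_{j\ge2}\omega_j|\beta^{(j)}|\Big\},\qquad \omega_j^{-1}=\int_\Delta|\tilde\beta^{(j)}(\tau)|\,d\tau.\tag{3}$$
Any measurable choice of minimizers is allowed.

**Theorem 3.** *Let $(Y,X)$ have a fixed law satisfying (1), with $E\|X\|^2<\infty$, $EXX'>0$ and $E|Y|<\infty$. Suppose $Y$ is not almost surely a linear function of $X$. If $a_n\to\infty$ and $a_n=o(n)$, then with probability tending to one:*

1. *$S_T$ is the unique minimizer of (2);*
2. *for the estimator (3), every minimizer $\hat\lambda$ of $BIC(\lambda)$ has $S_{\hat\lambda}=S_T$.*

This removes the density, Lipschitz and third moment conditions of Zheng and Peng (2017). Their proof also uses a finite expected check loss.

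## 4 Examples

### 4.1 The range of the ordinary BIC

Take $a_n=\log n$ and $K=p-1$. Under the remaining conditions of Theorem 1, the unmodified BIC is consistent over all $2^{p-1}$ models when $p\le n^{(1-\alpha)/\kappa}$. By Theorem 2, it can overfit with probability tending to one when $p\asymp n^{(1+\alpha)/\kappa}$. The critical exponent is therefore $1/\kappa$.

### 4.2 Integration is essential

Let $p=2$, and let $Y$ and $X^{(2)}$ be independent random signs. Let $A_+$ and $A_-$ be the sums of the $Y_i$ in the two covariate groups. Then
$$2n\hat\sigma(\emptyset,\tfrac12)=n-|A_++A_-|,\qquad 2n\hat\sigma(\{2\},\tfrac12)=n-|A_+|-|A_-|.$$
When $A_+A_-<0$, the log ratio of these losses has order $n^{-1/2}$. Hence the BIC at the median overfits with limiting probability $1/2$ for every positive $a_n=o(\sqrt n)$. The integrated BIC is consistent by Theorem 3.

## 5 Concluding remarks

Integration over quantile levels gives the BIC a distribution-free penalty threshold, which the single-level criterion lacks. The threshold is sharp over the class defined by $\kappa$, although a particular distribution may tolerate a smaller penalty.

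We have not optimized $C_0$, and we do not know how far condition (a) can be relaxed without a density. The sub-exponential condition C1 differs from the moment and boundedness conditions of Zheng et al. (2015) and Jacobson et al. (2026). For growing $p$, Corollary 1 assumes that the path contains the true model.

## Appendix

### Notation and preliminary lemmas

Write $a=a_n$, and let $P_n$ denote the sample average. Constants $C$ depend only on $M,\kappa,\Delta,I$. Vectors in $\mathbb R^J$ are padded with zeros. In expressions such as $E(X'\gamma)^2$, the vector $\gamma$ is held fixed even if it depends on the data.

We may assume $Y_i=Q(U_i|X_i)$, with $U_i$ uniform on $(0,1)$ and independent of $X_i$. Put
$$\varphi_\tau=\tau-1\{U\le\tau\},\qquad e_\tau=Y-Q(\tau|X),\qquad W(\tau)=P_n\varphi_\tau X.$$
We have $\rho_\tau(e_\tau)=\varphi_\tau e_\tau$, and $\rho_\tau(z)\ge(\tau-\theta)z$ for $\theta\in[0,1]$. Thus, for any $\theta_1,\dots,\theta_n\in[0,1]$,
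$$\hat\sigma(\beta,\tau)\ge\hat\sigma_0(\tau)-P_n(\theta-1\{U\le\tau\})e_\tau+(\beta_0(\tau)-\beta)'P_n(\tau-\theta)X.\tag{4}$$

Define measures on $[u_L,u_U)$ by $\mu_X[u,v)=D_{uv}$ and $\mu=E\mu_X$. Let
$$G(\tau,w)=E\varphi_\tau\varphi_w=\tau\wedge w-\tau w,\qquad \sigma(\tau)=\int G(\tau,w)\,\mu(dw),\qquad d\nu=\frac{d\mu}{\sigma}.$$
On $I^2$, $G\ge c_0:=u_L(1-u_U)$. Hence $\sigma\ge c_0R$, and $\nu$ has mass at most $1/c_0$.

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $E|\zeta|^k\le k!\,vc^{k-2}/2$ for all integers $k\ge2$, then
$$\Pr\{P_n\zeta-E\zeta>\sqrt{2vt/n}+ct/n\}\le e^{-t}.\tag{5}$$
In particular, suppose $|\zeta|\le Z(X)1_{\mathcal A}$, with $\|Z\|_{\psi_1}\le z$ and $E\Pr(\mathcal A|X)^2\le\ell^2$. Cauchy–Schwarz gives $E|\zeta|^k\le2k!(2z)^k\ell$. So with probability at least $1-e^{-t}$,
$$P_n\zeta-E\zeta\le Cz\big(\sqrt{\ell t/n}+t/n\big).\tag{6}$$

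**Lemma 1.** *(i) Under C2, $\hat\sigma_0\ge(1-o_p(1))\sigma$ uniformly on $\Delta$.*

*(ii) Let $V$ be independent of $U$, with $EVV'$ the identity. For vector-valued $y\in L^2(\nu)$,*
$$E\Big(\int\varphi_\tau V'y(\tau)\,\nu(d\tau)\Big)^2\le\int\|y\|^2d\nu.$$
*This holds with $\sigma$ and $\nu$ built from any nonzero finite measure on $I$.*

*Proof.* (i) Let $Y^*$ be $Y$ clipped to $[Q(u_L|X),Q(u_U|X)]$. Then
$$\rho_\tau(e_\tau)\ge\tau(Y^*-Q(\tau|X))_++(1-\tau)(Y^*-Q(\tau|X))_-.$$
The positive and negative parts have means $\int_{w\ge\tau}(1-w)\,d\mu$ and $\int_{w<\tau}w\,d\mu$. So the right side has mean $\sigma(\tau)$.

Both parts are monotone in $\tau$ and have second moments at most $CR^2$. Each family therefore has $O(1/\epsilon)$ brackets of $L^1$ size $\epsilon R$, using one-sided limits at jumps. Chebyshev's inequality at the bracket ends gives a uniform error $o_p(R)$.

(ii) Put $f=y/\sigma$. Since $G\ge0$ is symmetric and $2f(\tau)'f(w)\le\|f(\tau)\|^2+\|f(w)\|^2$, the left side is
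$$\iint G(\tau,w)f(\tau)'f(w)\,\mu(d\tau)\mu(dw)\le\int\|f\|^2\sigma\,d\mu=\int\|y\|^2d\nu.\qquad\square$$

In the next two lemmas C1 holds, and $J$ is a fixed index set of size $N\le2K+1$.

**Lemma 2.** *Fix a subinterval of $[0,1]$ of length $\ell\le1/2$, and let $t\ge N$. With probability at least $1-e^{-t}$, the oscillation of $W_J$ on this interval is at most $C(\sqrt{\ell t/n}+t/n)$.*

*Proof.* Let $w$ be the left end and $y$ a unit vector. The process $y'\{W_J(w+v)-W_J(w)\}/(1-v)$, $0\le v\le\ell$, is a martingale. Its terminal summands have $k$th absolute moments at most $k!\,C^k\ell$. By Doob's inequality, the exponential moment bound underlying (5) also controls its supremum. Take a union over a $1/2$-net of the sphere with at most $5^N$ points. $\square$

Let $\chi(\tau,z,x)\in[0,1]$ be nondecreasing and $C$-Lipschitz in each of $\tau\in[\tau_L,\tau_U]$ and $z\in\mathbb R$, with $\chi(\tau,0,x)=\tau$. Given $(\tau,\gamma)$, write $\chi=\chi(\tau,X'\gamma,X)$. Call $\theta$ *admissible* if
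$$1\{U_i<\chi_i\}\le\theta_i\le1\{U_i\le\chi_i\}\quad\text{for all }i.$$
Let $[z]_h$ denote $z$ clipped to $[-h,h]$, and let $I_\tau=[\tau-2h,\tau+2h)$.

**Lemma 3.** *Let $0<\varrho\le1/2$, $t>0$ and $\mathcal E=\{N\log(N/\varrho)+t\}/n$. With probability at least $1-e^{-t}$, the following hold for all $\tau\in\Delta$, all $\gamma\in\mathbb R^J$ with $\|\gamma\|\le\varrho$, and all admissible $\theta$.*

*(i)*
$$\big\|P_n(\theta-\tau)X_J+W_J(\tau)-E[(\chi-\tau)X_J]\big\|\le C(\varrho^2+\sqrt{\varrho\mathcal E}+\mathcal E).$$

*(ii) Suppose C2 holds, $\chi=\tau+[z]_h$, $\varrho\le h$ and $[\tau_L-2h,\tau_U+2h]\subset I$. Then*
$$P_n(\theta-1\{U\le\tau\})e_\tau\le E\!\int\!\Lambda(w-\tau,[X'\gamma]_h)\,\mu_X(dw)+C(\varrho^2+\sqrt{h\mathcal E}+\mathcal E)\,\mu(I_\tau),$$
*where $\Lambda(v,z)=(z-v)_+1\{v\ge-\varrho^2\}+(v-z)_+1\{v\le\varrho^2\}$.*

*Proof.* Cover $[\tau_L,\tau_U]$ by intervals $[\tau_-,\tau_+]$ of length at most $\varrho^2$. Take a $(\varrho^2/N)$-net of points $\gamma_0$ in the ball, and a $1/2$-net of unit vectors $y$. The logarithm of the number of triples is at most $CN\log(N/\varrho)$.

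Put $\bar X=N^{-1}\sum_{j\in J}|X^{(j)}|$, so that $\|\bar X\|_{\psi_1}\le M$. Put $\chi_\pm=\chi(\tau_\pm,X'\gamma_0\pm\varrho^2\bar X,X)$. For $(\tau,\gamma)$ in the corresponding cell,
$$\chi_-\le\chi\le\chi_+,\qquad \chi_+-\chi_-\le C\varrho^2(1+\bar X).$$

(i) The variable $y'X_J(\theta-1\{U\le\tau\})$ is at most
$$\zeta=(y'X_J)_+\big(1\{U\le\chi_+\}-1\{U\le\tau_-\}\big)-(y'X_J)_-\big(1\{U<\chi_-\}-1\{U\le\tau_+\}\big).$$
We have $E\zeta\le E[(\chi-\tau)y'X_J]+C\varrho^2$. Also $|\zeta|\le|y'X_J|$ and
$$\Pr(\zeta\ne0|X)\le C\{|X'\gamma_0|+\varrho^2(1+\bar X)\}.$$
Apply (6) with $\ell=C\varrho$ and take a union bound.

(ii) The summand is at most
$$\zeta=\{Y-Q(\tau_-|X)\}1\{\tau_-<U\le\chi_+\}+\{Q(\tau_+|X)-Y\}1\{\chi_-\le U\le\tau_+\}.$$
Fubini's theorem gives
$$E(\zeta|X)=\int_{w\ge\tau_-}(\chi_+-w)_+\,\mu_X(dw)+\int_{w<\tau_+}(w-\chi_-)_+\,\mu_X(dw).$$
This exceeds $\int\Lambda(w-\tau,[X'\gamma]_h)\mu_X(dw)$ by at most $C\varrho^2(1+\bar X)\mu_X(I_\tau)$. By C2, the mean of that excess is at most $C\varrho^2\mu(I_\tau)$. Finally,
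$$0\le\zeta\le\mu_X[\tau_--h,\tau_++h)\,1\{\tau_--h\le U\le\tau_++h\}.$$
Apply (6) with $\ell=3h$ and $z=M\mu[\tau_--h,\tau_++h)\le M\mu(I_\tau)$, and take a union bound. $\square$

### Proof of Proposition 1

The spacing $D=D_{uv}$ is a nonnegative linear form in $X_T$. C1 gives $\|D\|_{\psi_1}\le C\|D\|_2$. Hölder's inequality $\|D\|_2^2\le\|D\|_1^{1/2}\|D\|_3^{3/2}$ then gives $\|D\|_2\le C\,ED$. This proves C2.

In case 1, $D$ is constant. In case 2, $X'\gamma$ is centered, so $E[(X'\gamma)^2(D-ED)]=0$. In case 3, orthogonality to $X_T$ forces $X'\gamma$ to be a centered linear form in $X_{T^c}$, which is independent of $D$. In case 4, $D(x)+D(2EX_T-x)=2ED$ and both terms are nonnegative on the support, so $D\le2ED$. $\square$

### Proof of Theorem 1

Note that $a\to\infty$ and $\log p\le a$. Fix a small $\epsilon>0$. Constants $C$ do not depend on $\epsilon$. All $o(\cdot)$ terms are uniform in $S$ and $\tau$, for fixed $\epsilon$.

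For $S\ne S_T$, set
$$d=d(S),\quad b=|S_T\setminus S|,\quad J=S\cup T,\quad N=|J|\le d+s,\quad r=\sqrt{da/n}=o(1).$$
At most $p^d$ models have $d(S)=d$. Events that each fail with probability $O(e^{-d\log p-\epsilon da})$ therefore hold for all $S$ simultaneously, with probability tending to one. We work on such events and on the event supplied by Lemma 1(i).

Let $\eta=\eta(\tau)\in\mathbb R^J$ have entries $\epsilon^2\sqrt{a/n}\,\operatorname{sgn}\beta_0^{(j)}(\tau)$ on $S_T\setminus S$, and zeros elsewhere. Then $\|\eta\|\le\epsilon^2r$. For $\beta$ supported on $\{1\}\cup S$,
$$\eta'(\beta_0(\tau)-\beta)=g(\tau):=\epsilon^2\sqrt{a/n}\sum_{j\in S_T\setminus S}|\beta_0^{(j)}(\tau)|.$$

Parts I and II construct functions $\hat\sigma_1\ge\hat\sigma(S_T,\cdot)$ and $\Gamma\ge0$, with $\hat\sigma_1=(1+o(1))\hat\sigma_0$ and $\Gamma=o(\sigma)$, such that
$$\hat\sigma(S,\tau)\ge\hat\sigma_1(\tau)-\Gamma(\tau)+g(\tau),\qquad \int_\Delta\frac\Gamma\sigma\,d\tau\le\frac{\kappa d\log p}{n}+C\epsilon r^2.\tag{7}$$
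Part III deduces the theorem.

Let $(V_0,V_1)$ be an $L^2$-orthonormal basis for the span of the entries of $X_J$. Choose it so that $V_0$ spans $X_{T_0}$ and does not depend on $S$. Unit linear forms in this basis have $\psi_1$ norm at most $C$. Write $W_k(\tau)=P_n\varphi_\tau V_k$ for $k=0,1$. Then
$$E\|W_0(\tau)\|^2\le|T_0|/n=o(a/n).\tag{8}$$

#### Part I (no density)

This part covers every $S$ in case (a), and those with $da>s\log n$ in case (b). For these models $N=o(da)$. We take $\hat\sigma_1=\hat\sigma_0$.

**Step 1: dual variables.** Apply Lemmas 2 and 3 with
$$t=2da,\qquad\varrho=C_1r,\qquad h=r/\epsilon,\qquad\chi=\tau+[z]_h.$$
The constant $C_1$ is chosen below, and then $\epsilon\le1/C_1$.

We first check that $\mathcal E=o(r)$. We have $N\log N\le2d\log(2p)+2s\log(2s)$. In both cases $s^2=o(n)$, and $nr\ge\sqrt{ns}$ for large $n$. Hence $N\log N=o(nr)$. Also $N\log(1/\varrho)+t=O(nr^2\log(1/r))=o(nr)$. The error factors in Lemma 3 are therefore $o(r)$. Since $W(0)=W(1)=0$, Lemma 2 gives $\sup_\tau\|W_J(\tau)\|\le Cr$.

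Fix $\tau\in\Delta$, let $\Sigma=EX_JX_J'$, and consider the convex function
$$\Phi(\gamma)=P_n\int_0^{X'\gamma}\big(1\{U\le\tau+[z]_h\}-\tau\big)\,dz+\eta'\gamma,\qquad\gamma\in\mathbb R^J.$$
Each subgradient equals $P_n(\theta-\tau)X_J+\eta$ for an admissible $\theta$. Since $|[z]_h-z|\le|z|^3/h^2$, Lemma 3(i) shows that, for $\|\gamma\|\le\varrho$, each subgradient is within $CC_1^3\epsilon^2r$ of $\Sigma\gamma-W_J(\tau)$.

Choose $C_1$ large, independently of $\epsilon$, and then $\epsilon$ small. On the sphere $\|\gamma\|=\varrho$, every subgradient then has positive inner product with $\gamma$. So $\Phi$ has a global minimizer $\hat\gamma$ inside the ball. For some $\theta$ admissible at $\hat\gamma$,
$$P_n(\tau-\theta)X_J=\eta,\qquad\|\hat\gamma-\Sigma^{-1}W_J(\tau)\|\le C\epsilon^2r.\tag{9}$$
By (4) and Lemma 3(ii),
$$\hat\sigma(S,\tau)\ge\hat\sigma_0(\tau)+g(\tau)-E\!\int\!\Lambda(w-\tau,[X'\hat\gamma]_h)\,\mu_X(dw)-o(r)\mu(I_\tau).\tag{10}$$

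**Step 2: integration over $\tau$.** The kernel $\Lambda$ is 1-Lipschitz in $z$. For $|z|\le h$, it lies in $[0,2h]$, vanishes when $|v|>h$, and satisfies
$$\int\Lambda(v,z)\,dv=\tfrac12(z+\varrho^2)_+^2+\tfrac12(\varrho^2-z)_+^2\le\tfrac12z^2+2h\varrho^2.\tag{11}$$

Split $[u_L,u_U)$ into $L=\lceil\epsilon^{-4}\rceil$ equal blocks $B_l=[w_l,w_{l+1})$. Put $\gamma_l=\Sigma^{-1}W_J(w_l)$. If $B_l$ meets $I_\tau$, then $|\tau-w_l|\le2\epsilon^4$ for large $n$. Lemma 2, applied around each $w_l$, and (9) then give $\|\hat\gamma-\gamma_l\|\le C\epsilon^2r$. By C1 and C2,
$$E\big[|X'(\hat\gamma-\gamma_l)|\,\mu_X(B_l\cap I_\tau)\big]\le C\epsilon^2r\,\mu(B_l\cap I_\tau).$$
So (10) yields the first inequality in (7), with
$$\Gamma(\tau)=\sum_lE\int_{B_l}\Lambda(w-\tau,[X'\gamma_l]_h)\,\mu_X(dw)+C\epsilon^2r\,\mu(I_\tau).$$
This function is measurable and is at most $ChR=o(\sigma)$.

Put $\mu_l=\mu(B_l)$ and $\sigma_l=\sum_kG(w_l,w_k)\mu_k$. The function $G$ is 1-Lipschitz in each argument. Hence $\sigma_l\le\sigma(\tau)+3\epsilon^4R\le(1+\epsilon)\sigma(\tau)$ whenever $B_l$ meets $I_\tau$. Using Fubini's theorem, (11) and $\int_\Delta\mu(I_\tau)\,d\tau\le4hR$, we obtain
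$$\int_\Delta\frac\Gamma\sigma\,d\tau\le\frac{1+\epsilon}2\sum_l\frac{E[(X'\gamma_l)^2\mu_X(B_l)]}{\sigma_l}+C\epsilon r^2.\tag{12}$$

**Step 3: the constant.** We have $X'\gamma_l=V_0'W_0(w_l)+V_1'W_1(w_l)$. Use $(x+y)^2\le(1+\epsilon^{-1})x^2+(1+\epsilon)y^2$. Bound the first term by C1, C2 and (8), and the second by C3. The sum in (12) is then at most
$$(1+\epsilon)\kappa\|P_n\zeta\|^2+o_p(a/n),\qquad \zeta=\big(\varphi_{w_l}V_1\sqrt{\mu_l/\sigma_l}\big)_{l\le L}.$$
The $o_p$ term does not depend on $S$.

Apply Lemma 1(ii) to the measure with masses $\mu_l$ at $w_l$. It gives $E(y'\zeta)^2\le1$ for every unit vector $y$. Conditioning on $U$ and using $\sum_l\mu_l/\sigma_l\le1/c_0$ gives $\|y'\zeta\|_{\psi_1}\le C$. So (5) applies with $v=1$ and $c=C$.

Take a union over an $\epsilon$-net of the unit sphere, with
$$t=d\log p+\epsilon da+NL\log(3/\epsilon)\le d\log p+2\epsilon da.$$
This gives $\|P_n\zeta\|\le(1-\epsilon)^{-1}(\sqrt{2t/n}+Ct/n)$. Hence $\frac12\|P_n\zeta\|^2\le d\log p/n+C\epsilon r^2$, which proves (7).

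#### Part II (large true models)

It remains to treat case (b) with $da\le s\log n$. Here $d=O(s)$ and $N=O(s)$. Put
$$q(\tau|X)=\frac1{f(Q(\tau|X)|X)},\qquad\bar q(\tau)=Eq(\tau|X),\qquad H=E\frac{X_JX_J'}{q(\tau|X)}.$$
By C4, $q$ is the derivative of $Q$ on $\Delta$ and lies in $[1/M,M]$. Thus $\mu(d\tau)=\bar q\,d\tau$ on $\Delta$, $\sigma\ge1/C$, and the eigenvalues of $H$ lie in $[1/C,C]$.

**Step 1: comparison with the true model.** Let $F$ be the conditional distribution function. Apply Lemmas 2 and 3(i) with
$$t=2s\log n,\qquad\varrho=C_2\sqrt{s\log n/n},\qquad\chi=F(Q(\tau|x)+z|x).$$
Then $\sup_\tau\|W_J\|\le C\sqrt{s\log n/n}$ and $E[(\chi-\tau)X_J]=H\gamma+O(\varrho^2)$. The error in Lemma 3(i) is $O(\varrho^{3/2})$. This is $o(r)$, because $s^3\log^3n=o(na^2)$.

The subgradients of $\mathcal L(\gamma)=\hat\sigma(\beta_0(\tau)+\gamma,\tau)$ are $P_n(\theta-\tau)X_J$ with $\theta$ admissible. Therefore
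$$\mathcal L(\gamma)-\tfrac12\gamma'H\gamma+W_J'\gamma$$
is $\epsilon^2r$-Lipschitz on $\|\gamma\|\le\varrho$.

For large $C_2$, the argument of Part I shows that $\mathcal L(\gamma)+\eta'\gamma$ has a global minimizer in this ball. The ball also contains $\gamma_T=H_{TT}^{-1}W_T$. Write the minimizer as $\gamma_T+\delta$, and put $\hat\sigma_1=\mathcal L(\gamma_T)\ge\hat\sigma(S_T,\tau)$. Then
$$\hat\sigma(S,\tau)-g\ge\min_\gamma\{\mathcal L(\gamma)+\eta'\gamma\}\ge\hat\sigma_1+\tfrac12\delta'H\delta-(W_J-H\gamma_T)'\delta-2\epsilon^2r\|\delta\|-|\eta'\gamma_T|.$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $H^{1/2}\mathbb R^T$ in $\mathbb R^J$. It has rank at most $d$, and $H^{-1/2}(W_J-H\gamma_T)=\Pi H^{-1/2}W_J$. Minimizing over $\delta$ gives the first inequality in (7), with
$$\Gamma=\tfrac12\big(\|\Pi H^{-1/2}W_J\|+C\epsilon^2r\big)^2+|\eta'\gamma_T|.$$
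Both $\Gamma$ and $\hat\sigma_1-\hat\sigma_0$ are $O(\varrho^2)=o(1)$, as required.

**Step 2: the constant.** By Cauchy–Schwarz, and by C3 with $v\downarrow u=\tau$,
$$\|H^{-1/2}E[X_JV_1']y\|^2\le E[(V_1'y)^2q(\tau|X)]\le\kappa\bar q(\tau)\|y\|^2.$$
Since $W_J=E[X_JV_0']W_0+E[X_JV_1']W_1$, it follows that
$$\|\Pi H^{-1/2}W_J\|\le\sqrt{\kappa\bar q}\,\|A_\tau W_1\|+C\|W_0\|.\tag{13}$$
Here $A_\tau$ is a deterministic matrix of norm at most 1 and rank at most $d$. Similarly, $|\eta'\gamma_T|\le C\epsilon^2r\,|A^*_\tau(W_0',W_1')'|$ for a deterministic row vector $A_\tau^*$ of norm at most 1.

We claim that, for any such measurable family $A_\tau$ and for $V=V_1$ or $V=(V_0,V_1)$,
$$\frac12\int_\Delta\|A_\tau P_n\varphi_\tau V\|^2\,d\nu\le\frac{d\log p}n+C\epsilon r^2\tag{14}$$
outside an event of probability $4e^{-t}$, where now $t=d\log p+\epsilon da$.

We use Theorem 4 of Adamczak (2008). For i.i.d. centered $\zeta_i$ in a separable Hilbert space with $\sup_{\|y\|\le1}E\langle y,\zeta\rangle^2\le1$, it gives
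$$\Pr\Big\{\Big\|\sum\zeta_i\Big\|\ge\tfrac32E\Big\|\sum\zeta_i\Big\|+z\Big\}\le e^{-z^2/\{2(1+\epsilon)n\}}+3\exp\Big(-\frac{z}{C_\epsilon\big\|\max_i\|\zeta_i\|\big\|_{\psi_1}}\Big).$$
Take $\zeta=(\varphi_\tau A_\tau V)_{\tau\in\Delta}\in L^2(\nu)$. The variance condition is Lemma 1(ii).

The quantity $\|A_\tau V\|^2$ is at most a sum of $d$ squared unit linear forms. Minkowski's inequality therefore gives $\|\,\|\zeta\|\,\|_{\psi_1}\le C\sqrt d$. Hence $E\|P_n\zeta\|\le C\sqrt{d/n}=o(r)$, and the maximum has $\psi_1$ norm at most $C\sqrt d\log n$. Take $z=\sqrt{2(1+\epsilon)nt}$. Since $td\log^2n=O(s^2\log^3n)=o(n)$, the last exponential is at most $e^{-t}$ for large $n$. This proves (14).

Finally, $d\tau/\sigma=d\nu/\bar q\le M\,d\nu$ on $\Delta$. By (13), and by (14) for $A_\tau^*$,
$$\int_\Delta\frac\Gamma\sigma\,d\tau\le\frac{(1+\epsilon)\kappa}2\int_\Delta\|A_\tau W_1\|^2d\nu+\frac C\epsilon\int_\Delta\|W_0\|^2d\nu+C\epsilon^2r^2.$$
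Now (8) and (14) give (7).

#### Part III (comparison of the criteria)

We have $\hat\sigma_1\le2\hat m$ and $\Gamma/\hat\sigma_1=o(1)$. By (7),
$$\frac{\hat\sigma(S,\tau)}{\hat\sigma_1(\tau)}\ge\Big(1-\frac\Gamma{\hat\sigma_1}\Big)(1+g_*),\qquad g_*=\frac g{2\hat m}.$$
Since $|S|-|S_T|=d-2b$, Lemma 1(i) and (7) give
$$BIC_S-BIC_{S_T}\ge\frac{d(a-\kappa\log p-C\epsilon a)}n+\int_\Delta\log(1+g_*)\,d\tau-\frac{2ba}n.\tag{15}$$

It remains to show that the integral is at least $2ba/n$, which is trivial if $b=0$. By C1 and C2, $\|\beta_0(\tau)-\beta_0(w)\|\le CR$ on $\Delta$. Also $\hat m\ge c_0R/2$. So the oscillation of $g_*$ is $O(r)=o(1)$, and one of two cases occurs.

- If $g_*\ge1/2$ throughout $\Delta$, the integral is at least $|\Delta|\log(3/2)$, whereas $ba/n\to0$.
- If $g_*\le1$ throughout $\Delta$, the integral is at least $\frac12\int g_*\ge b\epsilon^2\sqrt{a/n}\,\xi_n/(4\hat m)$. This is at least $2ba/n$ when $C_0=8\epsilon^{-2}$.

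Choosing $\epsilon$ so that $C\epsilon\le\alpha/2$ in (15) completes the proof. $\square$

### Proof of Theorem 2

**Step 1: part (i) for $\kappa=1$.** Fix a small $\epsilon>0$. Let $q=1$ on $[\tau_L-\epsilon,\tau_U+\epsilon]$ and $q=\epsilon$ elsewhere on $(0,1)$. Let $Y=Q(U)$ with $Q(u)=\int_0^uq$. Let $X^{(2)},\dots,X^{(p)}$ be independent random signs, independent of $U$. Then $S_T=\emptyset$, and C1–C4 hold with $\kappa=1$ and $M$ depending on $\epsilon$. In this proof, $C$ depends only on $\Delta$.

Put
$$\sigma_\Delta(\tau)=\int_\Delta G(\tau,w)\,dw,\qquad \Xi=\int_\Delta\varphi_\tau\,d\tau,\qquad v=E\Xi^2=\int_\Delta\sigma_\Delta\,d\tau,\qquad b=\sqrt{\frac{2\log p}{nv}}.$$
Uniformly on $\Delta$, $\hat\sigma_0$ converges in probability to $\int_0^1G(\tau,w)q(w)\,dw\le(1+C\epsilon)\sigma_\Delta(\tau)$.

In model $\{j\}$, try the intercept $Q(\tau)$ and the slope $b\sigma_\Delta(\tau)$. Knight's (1998) identity is
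$$\rho_\tau(e-z)-\rho_\tau(e)=-z(\tau-1\{e\le0\})+\int_0^z(1\{e\le y\}-1\{e\le0\})\,dy.$$
For large $n$ it gives
$$\int_\Delta\frac{\hat\sigma_0(\tau)-\hat\sigma(\{j\},\tau)}{\sigma_\Delta(\tau)}\,d\tau\ge bP_nX^{(j)}\Xi-P_nZ_j,\tag{16}$$
where
$$Z_j=\int_\Delta\frac1{\sigma_\Delta(\tau)}\int_0^{b\sigma_\Delta(\tau)X^{(j)}}\big(1\{U\le\tau+y\}-1\{U\le\tau\}\big)\,dy\,d\tau.$$
We have $0\le Z_j\le b$ and $EZ_j=b^2v/2=\log p/n$. Since $b\to0$, (5) gives $\max_jP_nZ_j\le(1+o_p(1))\log p/n$.

We next use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). A sum of independent, centered, uniformly bounded variables with variance $B^2$ exceeds $zB$ with probability at least $e^{-(1+o(1))z^2/2}$, provided $z\to\infty$ and $z=o(B)$.

Given the $U_i$, the averages $P_nX^{(j)}\Xi$ are independent across $j$, and $P_n\Xi^2\to v$. So each exceeds $(1-\epsilon)\sqrt{2v\log p/n}$ with conditional probability at least $p^{-(1-\epsilon)}$. With probability tending to one, some $j$ does so. For that $j$, (16) is at least $(1-3\epsilon)\log p/n$.

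The integrand in (16) is nonnegative, and $\log(x/y)\ge(x-y)/x$. Hence
$$\int_\Delta\log\frac{\hat\sigma_0(\tau)}{\hat\sigma(\{j\},\tau)}\,d\tau\ge(1-C\epsilon)\frac{\log p}n.$$
Let $\hat Q$ be the sample quantile function. By convexity,
$$0\le\hat\sigma_0(\tau)-\hat\sigma(\emptyset,\tau)\le|P_n\varphi_\tau|\,|\hat Q(\tau)-Q(\tau)|=O_p(1/n)$$
uniformly on $\Delta$. So $BIC_{\{j\}}<BIC_\emptyset$ with probability tending to one, provided $1-C\epsilon>c$.

**Step 2: part (i) for $\kappa>1$.** Let $X^{(2)}$ be an independent Bernoulli variable with mean $1/\kappa$. Multiply $Y$ and $X^{(3)},\dots,X^{(p)}$ from Step 1 by $X^{(2)}$. Now $S_T=\{2\}$, $\xi_n=\int_\Delta Q>0$ and $D_{uv}\le\kappa ED_{uv}$. Thus C1–C3 hold.

Any model containing variable 2 fits the observations with $X^{(2)}=0$ exactly. The remaining $(1+o_p(1))n/\kappa$ observations reproduce Step 1. The best added variable therefore lowers the integrated log loss by at least $(1-C\epsilon)\kappa\log p/n$.

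**Step 3: part (ii).** This is the standard argument (cf. Wainwright, 2009). Take independent sign covariates and $Y=\sqrt{\log p/n}\,X^{(j)}+\varepsilon$, with $j$ unknown. Each sample law has Kullback–Leibler divergence $\frac12\log p$ from the null model. By Fano's inequality, the worst-case error is at least $1-(\frac12\log p+\log2)/\log(p-1)$. $\square$

### Proof of Theorem 3

Constants may now depend on the law. Since $E|Y|<\infty$, we have $R<\infty$. Since $\gamma\mapsto E|X'\gamma|$ is a norm, $\beta_0$ is bounded and left-continuous on $\Delta$. In particular, $\xi_n$ is a positive constant.

By monotone bracketing, $\hat\sigma_0(\tau)\to E\rho_\tau(e_\tau)$ uniformly. The limit is bounded above. It is bounded below by a positive multiple of $\inf_\beta E|Y-X'\beta|>0$.

**Step 1: a basic inequality.** Let $h\to0$ with $\sqrt n\,h\to\infty$, and put $\Gamma(\tau)=P_n|e_\tau|1\{|U-\tau|\le h\}$. Fubini's theorem gives $E\int_\Delta\Gamma\le4h^2R$. Also $\sup_\Delta\Gamma=o_p(1)$, by the law of large numbers for $D_{u_Lu_U}1\{U\in\cdot\}$ on fixed fine partitions.

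We claim that for some $c>0$, with probability tending to one,
$$\hat\sigma(\beta,\tau)\ge\hat\sigma_0(\tau)-\Gamma(\tau)+ch\|\beta-\beta_0(\tau)\|\quad\text{for all }\beta\text{ and }\tau\in\Delta.\tag{17}$$
Put $\gamma=\beta-\beta_0(\tau)$ and use (4) with $\theta=1\{U\le\tau+h\operatorname{sgn}(X'\gamma)\}$. The subtracted term is at most $\Gamma$. The last term equals
$$P_n(X'\gamma)_+1\{\tau<U\le\tau+h\}+P_n(X'\gamma)_-1\{\tau-h<U\le\tau\}-W(\tau)'\gamma.$$
Doob's $L^2$ inequality for the martingale in Lemma 2 gives $\sup\|W\|=O_p(n^{-1/2})=o_p(h)$.

Choose $A$ so that $\tilde X=X1\{\|X\|\le A\}$ satisfies $4c:=\inf_{\|y\|=1}E|y'\tilde X|>0$. Each of the two windows contains a cell of the grid with mesh $h/2$. By (5) and a finite net,
$$P_n(y'\tilde X)_+1\{U\in\text{cell}\}=(h/2)E(y'\tilde X)_++o_p(h)$$
uniformly over cells and unit vectors $y$. This proves (17).

**Step 2: model selection.** Let $BIC^0=\int_\Delta\log\hat\sigma_0+|S_T|a/n$, so that $BIC^0\ge BIC_{S_T}$. Taking logarithms in (17), and using the boundedness of $\beta_0$, gives
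$$BIC_S-BIC^0\ge\frac{(|S|-|S_T|)a}n-O_p(h^2)+c'h\,1\{S\not\supseteq S_T\}$$
for some $c'>0$. Take $h=a^{1/4}n^{-1/2}$ for overfitted models and $h=\sqrt{a/n}$ for underfitted ones. With probability tending to one,
$$\min_{S\ne S_T}BIC_S\ge BIC^0+a/(2n).\tag{18}$$

**Step 3: tuning parameter selection.** Since $\hat\sigma(\tilde\beta(\tau),\tau)\le\hat\sigma_0(\tau)$, (17) gives $\int_\Delta\|\tilde\beta-\beta_0\|=O_p(h)$. This holds however slowly $\sqrt n\,h$ diverges, so the integral is $O_p(n^{-1/2})$. Hence $\omega_j=O_p(1)$ for $j\in S_T$, and $\omega_j^{-1}=O_p(n^{-1/2})$ for $j\notin T$.

Take $\tilde\lambda=a^{1/8}\sqrt n$ and $h=a^{1/4}n^{-1/2}$. For $j\notin T$, we have $\tilde\lambda\omega_j>\sum_i|X_i^{(j)}|$ with probability tending to one. This forces $\hat\beta_{\tilde\lambda}^{(j)}\equiv0$.

Since $\tilde\lambda/n=o(h)$, comparison with $\beta_0$ in (3) gives
$$\hat\sigma(\hat\beta_{\tilde\lambda}(\tau),\tau)\le\hat\sigma_0(\tau)+\tfrac12ch\|\hat\beta_{\tilde\lambda}(\tau)-\beta_0(\tau)\|.$$
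By (17), the last term is at most $\Gamma(\tau)$. Therefore $\int_\Delta\|\hat\beta_{\tilde\lambda}-\beta_0\|=O_p(h)$, so $S_{\tilde\lambda}=S_T$ with probability tending to one. Also
$$BIC(\tilde\lambda)\le BIC^0+O_p(h^2)=BIC^0+o_p(a/n).$$
By (18), every $\lambda$ with $S_\lambda\ne S_T$ has $BIC(\lambda)\ge BIC_{S_\lambda}>BIC(\tilde\lambda)$. $\square$

## References

- Adamczak R. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability*. 2008; 13:1000–1034.
- Belloni A, Chernozhukov V. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*. 2011; 39:82–130.
- Bobkov S, Ledoux M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*. 2019; 261(1259).
- Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford University Press; 2013.
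- Cacoullos T, Papathanasiou V. On upper bounds for the variance of functions of random variables. *Statistics and Probability Letters*. 1985; 3:175–184.
- Chen J, Chen Z. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*. 2008; 95:759–771.
- Chernoff H. A note on an inequality involving the normal distribution. *Annals of Probability*. 1981; 9:533–535.
- Foster D, George E. The risk inflation criterion for multiple regression. *Annals of Statistics*. 1994; 22:1947–1975.
- Gutenbrunner C, Jurečková J. Regression rank scores and regression quantiles. *Annals of Statistics*. 1992; 20:305–330.
- Jacobson T, Ham D, Sherwood B. Global inference for high dimensional quantile regression with heterogeneity. 2026; arXiv:2610.14347.
- Knight K. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*. 1998; 26:755–770.
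- Koenker R, Bassett G. Regression quantiles. *Econometrica*. 1978; 46:33–50.
- Ledoux M, Talagrand M. *Probability in Banach Spaces*. Springer; 1991.
- Lee E, Noh H, Park B. Model selection via Bayesian information criterion for quantile regression models. *Journal of the American Statistical Association*. 2014; 109:216–229.
- Peng L, Xu J, Kutner N. Shrinkage estimation of varying covariate effects based on quantile regression. *Statistics and Computing*. 2014; 24:853–869.
- Wainwright M. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*. 2009; 55:5728–5741.
- Yang C, Shi J, Zhu Z. Decentralized sparse quantile regression. 2026; arXiv:2611.04612.
- Zheng Q, Peng L. Consistent model identification of varying coefficient quantile regression with BIC tuning parameter selection. *Communications in Statistics: Theory and Methods*. 2017; 46:1031–1049.
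- Zheng Q, Peng L, He X. Globally adaptive quantile regression with ultra-high dimensional data. *Annals of Statistics*. 2015; 43:2225–2258.
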